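# On Uniform Penalties for the Augmented Lagrangian Dual in Bounded Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland and Eberhard proposed a formula for the augmented Lagrangian dual in terms of convex hulls of nearly feasible points. For a single right-hand side, the formula can underestimate the exact penalty parameter by an arbitrary factor. We ask whether it is correct when one parameter must serve every right-hand side. We consider bounded programs in which $p$ of the $m$ relaxed rows are integer valued, with right-hand sides in $\mathbf Z^p\times\mathbf R^{m-p}$. The question has content when the set of feasible right-hand sides has no holes. For the squared Euclidean penalty, the formula then gives the least exact parameter to within a factor depending on $p$ alone. The best factor is an invariant of terminal lattice simplices: it equals $1,1,2,12$ for $p=0,1,2,3$ and grows doubly exponentially. For any norm raised to a power $q>1$, the formula predicts the worst-case duality gap, up to factors on the gap and the parameter that depend only on $p$ and $q$. For $q=1$ there are no such factors. For pure integer programs in fixed dimension with the squared Euclidean penalty, the least parameter that is exact for all integer right-hand sides is computable in polynomial time. Testing a parameter against only the feasible right-hand sides is coNP-hard.

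## 1 Introduction

Much of the use of Lagrangian duality in *Integer Programming* (IP) rests on Geoffrion's description of its bound [10]: dualizing $Ax=b$ in $\max\{cx\mid Ax=b,\ x\in X\}$ amounts to replacing $X$ by its convex hull. The *augmented* Lagrangian dual subtracts a penalty $\sigma\rho(b-Ax)$, and can close the remaining gap. Boland and Eberhard [4] established that a finite $\sigma$ suffices when $X$ is finite. Feizollahi, Ahmed and Sun [9] proved this for rational mixed integer linear programs when $\rho$ is a norm, and extensions to nonlinear problems followed [11, 3, 21].

Boland and Eberhard also proposed an analogue of Geoffrion's description. One convexifies only the points of $X$ that violate the relaxed constraints by at most $\kappa$. We call the result a *truncated hull*. Theorem 1 of [4] states that the dual value is the maximum, over $\kappa$, of the bound from the truncated hull less the penalty for a violation of size $\kappa$. This is attractive because it separates the geometry of the program from the choice of penalty.

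However, the identity does not hold in general (Example 1 below). The dual can balance a frequent small violation against a rare large one, and it pays for the large one only in proportion to its weight.

Such an imbalance arises at a right-hand side lying near the edge of a nonconcavity of the value function. One may hope that the truncated hulls detect the same nonconcavity at some other right-hand side. This matters in sensitivity analysis and in decomposition methods, where $b$ varies and $\sigma$ is chosen once. We therefore ask: *do the truncated hulls determine the penalty that is needed for all right-hand sides together?* As far as we know, this has not been considered.

In this paper we answer the question for compact $X$ and penalties $\|\cdot\|^q$. Suppose that $p$ of the relaxed rows are integer valued. For the squared Euclidean norm, the true and the predicted parameters differ by at most a factor $\theta_p$, whatever the data, the number of variables and the number of other rows (Theorem 1). This factor is best possible, and
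$$s_p-1\le\theta_p\le s_{p+1}-2\qquad(p\ge1),$$
where $s_1,s_2,\ldots=2,3,7,43,1807,\ldots$ is Sylvester's sequence. For any norm and any $q>1$, a gap in the dual forces a comparable gap in the formula, with a proportionally smaller parameter, at a nearby right-hand side (Theorem 2). For $q=1$ a logarithmic loss is unavoidable. These comparisons are informative when every right-hand side in $\mathbf Z^p\times\mathbf R^{m-p}$ that lies in the convex hull of the feasible ones is itself feasible. Otherwise both worst-case gaps are infinite.

The proof of Theorem 1 shows that finitely many patterns of weights decide exactness. For bounded pure integer programs in fixed dimension, this yields a polynomial algorithm for the least quadratic penalty that is exact for all integer $b$ (Theorem 3). If infeasible right-hand sides are excused, the reduction to finitely many patterns is lost, and the test becomes coNP-hard in fixed dimension (Theorem 4).

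## 2 Augmented Lagrangian Duals and Truncated Hulls

Let $A$ be an $m\times n$ matrix and $X\subseteq\mathbf R^n$. Denote the value function by $\varphi(b):=\sup\{cx\mid Ax=b,\ x\in X\}$, with $\sup\emptyset=-\infty$.

**Assumption 1:** $X$ is nonempty and compact, and $S:=AX$ is contained in $\Lambda:=\mathbf Z^p\times\mathbf R^{m-p}$, where $0\le p\le m$.

**Assumption 2:** The penalty is $\rho(u)=\|u\|^q$ for a norm $\|\cdot\|$ on $\mathbf R^m$ and some $q\ge1$.

Both assumptions are in force throughout. We write $|\cdot|$ for the Euclidean norm and $\pi$ for the projection onto the first $p$ coordinates. For $\sigma\ge0$ the augmented Lagrangian dual is
$$z^{LD+}_\sigma(b):=\inf_\lambda\max_{x\in X}\big[cx+\lambda(b-Ax)-\sigma\|b-Ax\|^q\big].$$
The truncated hull formula [4, equation (4)] is
$$z^{T}_\sigma(b):=\sup_{\kappa\ge0}\Big[\sup\big\{cx\mid Ax=b,\ x\in\operatorname{conv}(X\cap\{y\mid\|b-Ay\|\le\kappa\})\big\}-\sigma\kappa^q\Big].$$

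A *mixture at $b$* is a random vector $U$ with finitely many values, all in $S$, and with $\mathbb EU=b$. Its values are called *atoms*. Its *radius* $r(U)$ is the largest distance from $b$ to an atom. The first identity below is a form of the lifted characterization in [9].

**Proposition 1** *With both suprema taken over mixtures at $b$,*
$$z^{LD+}_\sigma(b)=\sup_U\big[\mathbb E\varphi(U)-\sigma\mathbb E\|U-b\|^q\big],\qquad z^T_\sigma(b)=\sup_U\big[\mathbb E\varphi(U)-\sigma r(U)^q\big].$$
*The first supremum may be restricted to mixtures with affinely independent atoms. In particular $\varphi\le z^T_\sigma\le z^{LD+}_\sigma$.*

**Proof.** The set $Y:=\operatorname{conv}\{(Ax-b,\ cx-\sigma\|Ax-b\|^q)\mid x\in X\}$ is compact. The minimax theorem gives
$$\inf_\lambda\max_{(u,t)\in Y}(t-\lambda u)=\sup\{t\mid(0,t)\in Y\}.$$
In a convex combination of points of $X$, each point $x$ may be replaced by an optimal solution for the right-hand side $Ax$. This proves the first identity, and the same replacement proves the second. For fixed atoms, the best probabilities solve a linear program, and a basic solution has affinely independent support. ■

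**Example 1** Let $X$ consist of the three unit vectors of $\mathbf R^3$. Take $A=(-1,0,N)$ for a positive integer $N$, $c=(1,0,1)$, $b=0$ and $q=2$. The mixture at $0$ with atoms $-1$ and $N$ has second moment $N$ and radius $N$. Hence
$$z^{LD+}_\sigma(0)=\max\{0,1-\sigma N\},\qquad z^T_\sigma(0)=\max\{0,1-\sigma N^2\}.$$
The formula underestimates the exact parameter by the factor $N$.

This instance satisfies the hypotheses of [4, Theorem 1]. The proof there applies a minimax theorem to a difference of two monotone functions of $\kappa$, which need not be quasi-concave. We claim no priority for this observation, and it does not affect the strong duality results proved in [9].

Now let $b$ vary over $B:=\Lambda\cap\operatorname{conv}S$. At all other points of $\Lambda$, each of $\varphi$, $z^T_\sigma$ and $z^{LD+}_\sigma$ equals $-\infty$. Define on $B$ the gaps
$$g_\sigma:=z^{LD+}_\sigma-\varphi,\qquad g^T_\sigma:=z^T_\sigma-\varphi.$$
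The *uniform penalty* $\sigma^*$ is the least $\sigma\ge0$ for which $g_\sigma$ vanishes on $B$, or $+\infty$ if there is none. The *predicted penalty* $\sigma^T$ is defined in the same way from $g_\sigma^T$. Write $J(U):=\mathbb E\varphi(U)-\varphi(b)$ for a mixture at $b\in B$. By Proposition 1,
$$\sigma^*=\sup\frac{J(U)}{\mathbb E\|U-b\|^q},\qquad\sigma^T=\sup\frac{J(U)}{r(U)^q}.\tag{1}$$
The suprema are over nonconstant mixtures at points of $B$, and are understood to be at least $0$.

A point of $B\setminus S$ is a *hole*. At a hole both gaps are infinite, so $\sigma^*=\sigma^T=+\infty$. There are no holes when $S$ consists of all points of $\Lambda$ in a box. This is the case, for example, for a packing problem with integer data and slack variables whose capacities range between zero and fixed upper limits.

The comparison of $\sigma^*$ with $\sigma^T$ depends on a class of lattice simplices. A simplex of positive dimension with vertices in $\mathbf Z^p$ is *terminal* if it contains exactly one integer point besides its vertices, and this point lies in its relative interior. We call that point the *centre*, and its barycentric coordinates the *weights*. Let $s_1:=2$ and $s_{i+1}:=1+s_1\cdots s_i$.

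**Proposition 2** ([1, Theorems 2.1 and 2.7]) *Let $T$ be a $k$-dimensional simplex with vertices in $\mathbf Z^k$ and exactly one interior integer point. Each barycentric coordinate of that point is at least $1/(s_{k+1}-1)$, and $\operatorname{vol}T\le(s_{k+1}-1)^k$.*

Apply this within the affine hull of a terminal simplex in $\mathbf Z^p$. By Cramer's rule its weights have a common denominator of at most
$$N_p:=p!\,(s_{p+1}-1)^p.$$
Only finitely many weight vectors therefore occur. Put $\theta_0:=1$, and for $p\ge1$
$$\theta_p:=\max\Big\{\frac{1-\beta}{\beta}\ \Big|\ \beta\text{ is a weight of a terminal simplex in }\mathbf Z^p\Big\}.$$

A terminal segment has weights $(\frac12,\frac12)$. By Pick's formula a terminal triangle has weights $(\frac13,\frac13,\frac13)$. The weights of terminal tetrahedra are proportional to one of
$$(1,1,1,1),\ (1,1,1,2),\ (1,1,2,3),\ (1,2,3,5),\ (1,3,4,5),\ (2,3,5,7),\ (3,4,5,7),$$
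and all of these occur [24, 17]. Thus $\theta_1=1$, $\theta_2=2$ and $\theta_3=12$.

**Lemma 1** *For $p\ge1$ we have $s_p-1\le\theta_p\le s_{p+1}-2$.*

**Proof.** See the Appendix. ■

We call a mixture at $y\in\Lambda$ *elementary* if it has one of two forms.

- (i) Its atoms are $y\pm d$, where $d\ne0$ and $\pi d=0$.
- (ii) Its atoms are the vertices of a simplex that $\pi$ maps bijectively onto a terminal simplex with centre $\pi y$.

Every atom of an elementary mixture has probability at least $1/(1+\theta_p)$.

**Lemma 2** *Suppose there are no holes. Let $\Delta$ be a simplex with vertices in $S$, let $y\in\Delta\cap\Lambda$ not be a vertex, and let $F$ be the smallest face of $\Delta$ containing $y$. Then there is an elementary mixture at $y$ with all atoms in $F$. If it has form (i), one of its atoms may be taken in a proper face of $F$.*

**Proof.** See the Appendix. ■

**Theorem 1** *Let the penalty be $|\cdot|^2$. If there are no holes, the supremum defining $\sigma^*$ in (1) may be restricted to elementary mixtures. In all cases*
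$$\sigma^T\le\sigma^*\le\theta_p\,\sigma^T.$$

**Proof.** We may assume that there are no holes. Let $\tau\le\sigma^*$ be the restricted supremum, and suppose it is finite. Put $f:=\varphi-\tau|\cdot|^2$, which is bounded on $S$. For an elementary mixture $Y$ at $y$ we have $\mathbb E|Y|^2-|y|^2=\mathbb E|Y-y|^2$, and so $f(y)\ge\mathbb Ef(Y)$.

Let $U$ be a mixture at $b\in B$ whose atoms are the vertices of a simplex $\Delta$. Define a random walk with $M_0=b$. If $M_t$ is a vertex of $\Delta$, the walk stays there. Otherwise $M_{t+1}$ is drawn from the mixture at $M_t$ given by Lemma 2. Then $\mathbb EM_t=b$ and $f(b)\ge\mathbb Ef(M_t)$ for all $t$.

Consider $\Psi(y):=|\pi y|^2-2\dim F(y)$, where $F(y)$ is the smallest face of $\Delta$ containing $y$. No step increases $\dim F$. A step of form (i) preserves $\pi y$ and lowers $\dim F$ with probability at least $\frac12$. A step of form (ii) raises the expectation of $|\pi y|^2$ by $\mathbb E|\pi Y-\pi y|^2\ge1$. So each step from a non-vertex raises the expectation of $\Psi$ by at least one.

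As $\Psi$ is bounded, the walk reaches a vertex almost surely. The final vertex has mean $b$, so by affine independence it has the distribution of $U$. Hence $f(b)\ge\mathbb Ef(U)$, that is, $J(U)\le\tau\mathbb E|U-b|^2$. Proposition 1 now gives $\sigma^*=\tau$.

Next let $Y$ be an elementary mixture at $y$, with an atom $y+w$ of probability $\beta$. Conditional on the other atoms, $Y-y$ has mean $-\beta w/(1-\beta)$. Therefore
$$\mathbb E|Y-y|^2\ge\beta|w|^2+\frac{\beta^2}{1-\beta}|w|^2=\frac{\beta}{1-\beta}|w|^2\ge\frac{|w|^2}{\theta_p}.$$
It follows that $J(Y)\le\sigma^Tr(Y)^2\le\theta_p\sigma^T\,\mathbb E|Y-y|^2$, and so $\tau\le\theta_p\sigma^T$. The inequality $\sigma^T\le\sigma^*$ is immediate from (1). ■

In particular, the formula of [4] gives the uniform quadratic penalty exactly when $p\le1$, however many rows are relaxed.

The preceding proof adds up the variances of the steps, which is special to the Euclidean square. It also says nothing when a gap remains. The next theorem removes both limitations, using a walk whose steps grow geometrically.

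**Theorem 2** *Let $\|\cdot\|$ be any norm, let $q>1$, and put $C_q:=4\big(6q/(q-1)\big)^q$. For all $b\in B$ and $\sigma\ge0$,*
$$g_{\sigma'}(b)\le4(1+\theta_p)\,\sup_{y\in B}\big[g^T_\sigma(y)-\sigma\|y-b\|^q\big],\qquad\text{where }\sigma':=(1+\theta_p)C_q\,\sigma.$$
*If $q=1$, $p=m$ and $S$ has at least two points, the same holds with $C_1:=24(1+\ln(D/\delta))$. Here $D$ is the diameter of $S$ and $\delta$ is the least norm of a nonzero integer vector.*

**Proof.** Denote the supremum by $\varepsilon$. Taking $y=b$ shows that $\varepsilon\ge0$. We may assume $\varepsilon<+\infty$, so there are no holes.

Let $U$ be a nonconstant mixture at $b$ whose atoms $v_0,\dots,v_k$ are the vertices of a simplex $\Delta$. Write $\beta_i(y)$ for the barycentric coordinates of $y$. On $\Delta\cap\Lambda$ define
$$h(y):=\sum_i\beta_i(y)\varphi(v_i)-\varphi(y),\qquad\ell(y):=\sum_i\beta_i(y)\|v_i-b\|.$$
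The function $h$ is bounded, vanishes at the vertices, and has $h(b)=J(U)$. The function $\ell$ is affine and satisfies $\ell(y)\ge\|y-b\|$. Put $R_0:=\ell(b)=\mathbb E\|U-b\|>0$.

By Proposition 1, every mixture $Y$ at $y\in\Delta\cap\Lambda$ with atoms in $\Delta$ satisfies
$$h(y)\le\mathbb Eh(Y)+\big[\varepsilon+\sigma\|y-b\|^q+\sigma r(Y)^q\big].\tag{2}$$
We call the bracket the *cost* of moving from $y$ to $Y$.

We construct a walk that starts at $b$, proceeds in rounds, and stops when it reaches a vertex of $\Delta$. Suppose a round starts at $y$, and let $R$ be the largest value of $\ell$ at the points visited so far. The set
$$Z:=\{z\in\Delta\cap\Lambda\mid\ell(z)\le2R\}$$
is compact and contains $y$. So there is a mixture at $y$ whose atoms are extreme points of $\operatorname{conv}Z$. The *first move* is to an atom $z$ of this mixture. Its radius is at most $3R$, so its cost is at most $\varepsilon+\sigma(4R)^q$. There are two cases.

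1. If $z$ is a vertex of $\Delta$ or $\ell(z)=2R$, the round ends. We set $H:=2R$ and call the round *successful*.

2. Otherwise, take an elementary mixture at $z$ from Lemma 2. It cannot have form (i), since then $z\pm td\in Z$ for small $t>0$, whereas $z$ is extreme. Since $z$ is extreme, some atom also lies outside $Z$. Let $H>2R$ be the largest value of $\ell$ on the atoms. We make a *second move* according to this mixture, and call the round successful if it lands where $\ell=H$. Here $\|z-b\|\le H$ and the radius is at most $2H$, so this move costs at most $\varepsilon+\sigma(3H)^q$.

In both cases $H$ is determined after the first move, and the round costs at most
$$w(H):=2\varepsilon+2\sigma(3H)^q.$$
Given the history up to and including the first move, the round succeeds with probability at least $1/(1+\theta_p)$. Let $H_1,\dots,H_N$ be the values of $H$ in the successful rounds. It follows that the expected total cost is at most $(1+\theta_p)\,\mathbb E\sum_{j\le N}w(H_j)$.

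Let $\ell^*$ be the supremum of $\ell$ along the walk. A successful round either stops the walk or ends at a point with $\ell=H$. Hence
$$H_1\ge2R_0,\qquad H_{j+1}\ge2H_j,\qquad H_j\le2\ell^*.$$
Consequently
$$2^{N-1}R_0\le\ell^*,\qquad\sum_{j\le N}H_j^q\le2(2\ell^*)^q.\tag{3}$$

In particular $N$ is bounded. So the expected number of rounds is finite, and the walk stops almost surely. Its final vertex has mean $b$, and hence the distribution of $U$. Summing (2) along the walk and using (3), we obtain
$$J(U)\le(1+\theta_p)\big[2\varepsilon\,\mathbb EN+4\cdot6^q\sigma\,\mathbb E(\ell^*)^q\big].\tag{4}$$

The values of $\ell$ along the walk form a bounded nonnegative martingale. It starts at $R_0$, and its final value is distributed as $\|U-b\|$. Doob's inequalities [7] give
$$\mathbb P(\ell^*\ge a)\le\frac{R_0}{a}\quad(a>0),\qquad\mathbb E(\ell^*)^q\le\Big(\frac q{q-1}\Big)^q\,\mathbb E\|U-b\|^q\quad(q>1).$$
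By the first of these and (3), $\mathbb P(N\ge j)\le2^{1-j}$, so $\mathbb EN\le2$. Substituting in (4) gives
$$J(U)\le4(1+\theta_p)\varepsilon+\sigma'\,\mathbb E\|U-b\|^q,$$
and Proposition 1 completes the proof for $q>1$.

For $q=1$, integrating the first of Doob's inequalities gives $\mathbb E\ell^*\le R_0(1+\ln(D/R_0))$, since $\ell^*\le D$. When $p=m$, every atom of $U$ is an integer point other than $b$, so $R_0\ge\delta$. The claim again follows from (4). ■

Write $\Gamma(\sigma):=\sup_Bg_\sigma$ and $\Gamma^T(\sigma):=\sup_Bg^T_\sigma$ for the worst-case gaps. Dropping the term $-\sigma\|y-b\|^q$ in Theorem 2 gives the following.

**Corollary 1** *Under the hypotheses of Theorem 2, with $C:=(1+\theta_p)C_q$,*
$$\Gamma^T(\sigma)\le\Gamma(\sigma)\le4(1+\theta_p)\,\Gamma^T(\sigma/C),\qquad\sigma^T\le\sigma^*\le C\sigma^T.$$

We now show that neither $\theta_p$ nor the logarithm comes from the method of proof.

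**Proposition 3**

*(a) Fix $1\le p\le m$, a norm and $q\ge1$. Over instances with $X$ a finite set of 0–1 vectors and $0<\sigma^T<+\infty$,*
$$\sup\frac{\sigma^*}{\sigma^T}\ge\frac{1+\theta_p}{1+\theta_p^{\,1-q}}\ge\frac{1+\theta_p}2.$$
*For $q=2$ the middle expression equals $\theta_p$, so the factor in Theorem 1 is best possible.*

*(b) Let $m=1$, $p\in\{0,1\}$ and $\rho=|\cdot|$. For each $N\ge1$ there is a mixed integer linear program with $D=2^N$, $\sigma^T\le5$ and $\sigma^*\ge(N-1)/2$.*

**Proof.** (a) Write $\theta=\theta_p$. Take a terminal simplex with centre $0$ and vertices $v_0,\dots,v_k$, in which $v_0$ has weight $1/(1+\theta)$. Regard it as lying in $\mathbf Z^p\times\{0\}$.

Let $X$ consist of the unit vectors of $\mathbf R^{k+2}$. Let the columns of $A$ be $0,v_0,\dots,v_k$, and let $c=(0,1,\dots,1)$. There are no holes, and every mixture at a vertex is constant. Let $V$ be the mixture at $0$ with atoms $v_0,\dots,v_k$. Any other nonconstant mixture at $0$ only adds mass at $0$ to $V$. So (1) gives
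$$\frac{\sigma^*}{\sigma^T}=\frac{\max_i\|v_i\|^q}{\mathbb E\|V\|^q}.\tag{5}$$

If $p=1$ this ratio is $1$, as required. If $p\ge2$, then $\theta\ge2$ and so $k\ge2$. The vectors $v_1,\dots,v_k$ are linearly independent. Choose an integer linear functional $\omega$ taking a common value $-a<0$ on them. Since $\mathbb EV=0$, we have $\omega(v_0)=a\theta$.

For an integer $t$, the map $u\mapsto u+t\,\omega(u)(v_1-v_2)$ is an automorphism of $\mathbf Z^p$, because $\omega(v_1-v_2)=0$. It therefore takes our simplex to a terminal simplex with the same weights. Apply (5) to the image and let $t\to\infty$. The norms of the vertices become proportional to $(\theta,1,\dots,1)$, and the ratio tends to
$$\frac{\theta^q}{(\theta^q+\theta)/(1+\theta)}=\frac{1+\theta}{1+\theta^{1-q}}.$$

(b) Take variables $u\in[0,2^N]\cap\Lambda$, and $w_k\ge0$ and $y_k\in\{0,1\}$ for $0\le k<N$. Impose $w_k\le u-2^ky_k$ and $w_k\le2^Ny_k$. Maximize $\sum_kw_k$ and relax the constraint $u=b$. Then $\varphi(b)=\sum_k(b-2^k)_+$.

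Let $U$ be a mixture at $b$ with radius $\kappa$, and let $a=2^k$. The contribution of the $k$th term to $J(U)$ is
$$\mathbb E(U-a)_+-(b-a)_+=\mathbb E(a-U)_+-(a-b)_+.$$
This is at most $\min\{a,\kappa\}$, and it vanishes unless $|a-b|<\kappa$. The terms with $a\le2\kappa$ contribute at most $4\kappa$ in total. At most one power of two exceeding $2\kappa$ lies in $(b-\kappa,b+\kappa)$. Hence $\sigma^T\le5$.

The mixture at $1$ with atoms $0$ and $2^N$ has $J(U)\ge N-1$ and $\mathbb E|U-1|<2$. Hence $\sigma^*\ge(N-1)/2$. ■

## 3 Computing the Uniform Penalty

In this section the penalty is $|\cdot|^2$ and $p=m$. The data $A$ and $c$ are integral, and $X=P\cap\mathbf Z^n$ for a rational polytope $P$ given by inequalities. All numbers are encoded in binary.

We need a consequence of the partition theorem of Kannan [16], in the form due to Eisenbrand and Shmonin.

**Proposition 4** ([8, Theorem 4.1 and the proof of Theorem 4.2]) *Fix $n$. Let $M$ be a rational matrix with $n$ columns such that $Mx\le0$ implies $x=0$. In polynomial time, one can express the set of $d$ for which $Mx\le d$ has no integer solution as a union of polynomially many sets*
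$$\{d\mid(d,z)\in Q\text{ for some }z\in\mathbf Z^l\}.$$
*Each $Q$ is defined by rational linear inequalities, some possibly strict, and $l$ is bounded in terms of $n$.*

**Theorem 3** *For fixed $m$ and $n$, the uniform penalty $\sigma^*$ can be computed in polynomial time.*

**Proof.** Apply Proposition 4 to the system $x\in P$, $Ax=b$, $cx\ge t$. The condition $\varphi(b)<t$ becomes a disjunction of polynomially many linear systems in $(b,t)$ and a bounded number of further integer variables.

The vertices of $\operatorname{conv}X$ can be listed in polynomial time [12], and from them we obtain inequalities for $\operatorname{conv}S$. Let $t_0$ be an integer lower bound for $cx$ on $P$. A hole is an integer point $b\in\operatorname{conv}S$ with $\varphi(b)<t_0$. Lenstra's algorithm [22] decides whether one exists. If so, $\sigma^*=+\infty$.

Suppose there are no holes. Let $W$ be the set of positive probability vectors $(\beta_0,\dots,\beta_k)$ with $1\le k\le m$ and a common denominator of at most $N_m$. This set depends only on $m$.

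We claim that a rational $\sigma\ge0$ satisfies $\sigma<\sigma^*$ if and only if, for some $\beta\in W$, there are $x^0,\dots,x^k\in X$ and integral $b$ and $t$ with
$$b=\sum_i\beta_iAx^i,\qquad\varphi(b)<t,\qquad t-1<\sum_i\beta_i\big(cx^i-\sigma|Ax^i-b|^2\big).\tag{6}$$
If (6) holds, then $\varphi(b)\le t-1$ because $\varphi(b)$ is an integer, and Proposition 1 gives $g_\sigma(b)>0$. Conversely, suppose $\sigma<\sigma^*$. Theorem 1 supplies an elementary mixture $U$ at some $b$ with $J(U)>\sigma\mathbb E|U-b|^2$, and its weights belong to $W$. Take optimal solutions $x^i$ for its atoms, and $t=\varphi(b)+1$. This proves the claim.

Fix $\beta$ and one term of the disjunction for $\varphi(b)<t$. Then (6) has a bounded number of variables, all integer, and consists of linear constraints and one convex quadratic inequality. Such a system is decidable in polynomial time [19]. So we can test whether $\sigma<\sigma^*$.

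Finally, by Theorem 1 and the finiteness of $S$, the value $\sigma^*$ is zero or a ratio of two positive integers. These are bounded by a number of polynomial encoding length that can be computed from the data. Bisection, followed by rounding with continued fractions, determines $\sigma^*$ exactly. ■

When there are holes, one might ask for exactness only at the feasible right-hand sides. For the ordinary Lagrangian dual this too can be tested in polynomial time in fixed dimension. One searches for $x'\in X$, $x\in\operatorname{conv}X$ and an integer $t$ with $Ax=Ax'$, $\varphi(Ax')<t$ and $t-1<cx$, using Proposition 4 and [22]. With a penalty the situation is different.

**Theorem 4** *For $m=9$ and $n=27$, it is coNP-hard to decide whether $z^{LD+}_1(b)=\varphi(b)$ for every $b\in S$.*

**Proof.** See the Appendix. ■

## 4 Comparison with Previous Duality Results

The exactness results of [4, 9, 11, 3, 21] are stated for a given right-hand side, and supply a sufficient parameter. Lefebvre and Schmidt [21] compute such a parameter in polynomial time for mixed integer linear programs with a norm penalty. Theorem 3 concerns the quadratic penalty and needs fixed dimension, but it finds the least parameter, and does so for all integer right-hand sides at once.

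The closest algorithmic results are those of Hoşten and Sturmfels [14] and Eisenbrand and Shmonin [8]. They compute, in fixed dimension, the largest gap between an integer program and its linear relaxation over all feasible right-hand sides. Their method does not apply directly to the augmented dual, whose primal form multiplies unknown weights by unknown penalties. Theorem 1 removes these products when there are no holes. Theorem 4 shows that the difficulty is real when there are holes.

Two special cases of the first assertion of Theorem 1 are known. For $p=m$ it follows by applying to $\sigma|\cdot|^2-\varphi$ a theorem of Belovs, Blais and Bommireddi [2, Theorem 2.3]: a function on a finite set is convex if it is convex on every minimal centred simplex. For $p=0$ it is the classical passage from midpoint to full semiconcavity [5].

The case $p=0$ of Theorem 2 is likewise related to the theory of approximately midconvex functions, where a logarithm appears for $q=1$ [13]. The function in Proposition 3(b) is a piecewise linear version of the familiar example $u\log u$. What we add is the comparison with truncated hulls on lattices and mixed lattices, its sharp dependence on $p$, the estimate for nonzero gaps, and the two complexity results.

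Recent work on 4-block integer programs shows that an integer midpoint convex function becomes convex extensible on a suitably dilated lattice [20, 15]. That approach keeps the weights $(\frac12,\frac12)$ and gives up most right-hand sides. We keep every right-hand side, and so need the weights of all terminal simplices. The upper bounds we use for these simplices are due to Averkov, Krümpelmann and Nill [1].

## 5 Conclusions and Future Work

For bounded programs without holes and penalties $\|\cdot\|^q$ with $q>1$, the truncated hulls of [4] do describe the augmented Lagrangian dual once the right-hand side is allowed to move. The loss depends only on $q$ and the number of integer-valued rows.

Several questions remain. Lemma 1 locates $\theta_p$ only between consecutive Sylvester numbers, and its exact growth is a question about terminal simplices. We do not know whether Theorem 3 holds for a norm penalty, where Theorem 1 is unavailable. Nor do we know the least $m$ for which Theorem 4 holds. Extending the comparison to unbounded $X$ would require attention to right-hand sides on the boundary of $\operatorname{conv}S$.

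## Appendix

**Proof. [Lemma 1]** The upper bound follows from Proposition 2. For the lower bound we verify an example that appears, as a weighted projective space, in Kasprzyk [18].

Put $t:=s_p-1=s_1\cdots s_{p-1}$, so that $\sum_{i<p}1/s_i=1-1/t$. Let
$$a:=(t/s_1,\dots,t/s_{p-1},1),\qquad T:=\operatorname{conv}\{-a,e_1,\dots,e_p\}.$$
The entries of $a$ sum to $t$. So the origin is interior to $T$, and its barycentric coordinate at $-a$ is $1/(t+1)$. It remains to show that $T$ is terminal.

Let $u\in T\cap\mathbf Z^p$ have barycentric coordinate $\alpha$ at $-a$. Then $u\ge-\alpha a$ and $\sum_iu_i=1-j$, where $j:=\alpha(t+1)$. Thus $j$ is an integer. If $j=0$ or $j=t+1$, then $u$ is a vertex.

Suppose $1\le j\le t$. Then $u_p>-1$, so $u_p\ge0$. For $i<p$ we have $-s_iu_i\le jt/(t+1)<j$, so $-u_i\le(j-1)/s_i$. Summing gives
$$j-1\le(j-1)(1-1/t).$$
Hence $j=1$. Then $u\ge0$ and $\sum_iu_i=0$, so $u=0$. ■

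**Proof. [Lemma 2]** Since there are no holes, $F\cap\Lambda\subseteq S$. The point $y$ lies in the relative interior of $F$, and $\dim F\ge1$.

Suppose $\pi$ is not injective on $F$. Choose $d\ne0$ parallel to $F$ with $\pi d=0$, and scale it as far as possible subject to $y\pm d\in F$. Both points lie in $\Lambda$, and one lies in a proper face of $F$. This gives a mixture of form (i).

Suppose instead that $\pi$ is injective on $F$. Then $\pi F$ is a simplex with integer vertices, and its integer points correspond to the points of $F\cap\Lambda$. Consider the simplices of positive dimension with integer vertices that lie in $\pi F$ and contain $\pi y$ in their relative interior. Let $T$ be one with the fewest integer points.

Assume $T$ contains an integer point $w$ other than $\pi y$ and its vertices. The ray from $w$ through $\pi y$ leaves $T$, beyond $\pi y$, at a point in the relative interior of a proper face $T'$. We have $w\notin\operatorname{aff}T'$, since otherwise $\pi y\in\operatorname{aff}T'$. Hence $\operatorname{conv}(T'\cup\{w\})$ is a simplex with $\pi y$ in its relative interior.

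This simplex has $w$ as a vertex, so it is a proper subset of $T$ and omits a vertex of $T$. That contradicts the choice of $T$. Thus $T$ is terminal with centre $\pi y$, and its preimage in $F$ gives a mixture of form (ii). ■

**Proof. [Theorem 4]** Given integers $0\le a<M$ and $\gamma\ge1$, it is NP-complete to decide whether $\xi^2\equiv a\pmod M$ for some integer $1\le\xi\le\gamma$ [23]. Following [6], we express this by a quartic. On the grid $\Pi:=\{1,\dots,\gamma\}\times\{1,\dots,\gamma^2+1\}$ put
$$f(\xi,\zeta):=1-2(\xi^2-M\zeta+M-a)^2.$$
If the congruence is solvable, $f$ takes the value $1$ on $\Pi$. Otherwise $f\le-1$ on $\Pi$.

Write $f=\sum_{j=0}^7f_j\mu_j$ with integer coefficients $f_j$, where
$$(\mu_0,\dots,\mu_7):=(1,\ \xi,\ \xi^2,\ \xi^3,\ \xi^4,\ \zeta,\ \zeta^2,\ \xi^2\zeta).$$
For each $i\ge1$ fix an index $\nu(i)<i$ and a variable $t_i\in\{\xi,\zeta\}$ with $\mu_i=t_i\mu_{\nu(i)}$. Define $v_0,\dots,v_7\in\mathbf Z^7$ by letting the $i$th entry of $v_j$ be $1$ if $j=i$, be $-t_i$ if $j=\nu(i)$, and be $0$ otherwise.

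The solutions of $\sum_j\alpha_jv_j=0$ are exactly the multiples of the positive vector $\mu$. So the $v_j$ are the vertices of a simplex with the origin in its interior, and the barycentric coordinates of the origin are proportional to $\mu$. Let $K$ be an integer of polynomial size exceeding $\sum_j\mu_j|v_j|^2$ throughout $\Pi$.

Let $L$ be a positive integer, to be chosen below. To each $(\xi,\zeta)\in\Pi$ attach a *cluster* of nine points of $\mathbf Z^9$:

- the vertices $(L\xi,L\zeta,v_j)$, with values $Kf_j$, for $j=0,\dots,7$;
- the centre $(L\xi,L\zeta,0)$, with value $0$.

Each of the nine points is an affine function of $(\xi,\zeta)$. For each of the nine types $j$ introduce integer variables $\delta_j,\xi_j,\zeta_j$, subject to
$$\delta_j\ge0,\qquad\sum_j\delta_j=1,\qquad\delta_j\le\xi_j\le\gamma\delta_j,\qquad\delta_j\le\zeta_j\le(\gamma^2+1)\delta_j.$$
A solution selects one point of one cluster. That point and its value are linear functions of the $27$ variables, and these functions define $A$ and $c$. Thus $S$ is the union of the clusters, and $\varphi$ takes the stated values.

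Suppose the congruence is solvable, and take a cluster with $f=1$. The mixture $U$ of its vertices at its centre $b$ satisfies
$$J(U)-\mathbb E|U-b|^2=\frac{Kf-\sum_j\mu_j|v_j|^2}{\sum_j\mu_j}>0.$$
So the dual with $\sigma=1$ is not exact at $b$.

Suppose the congruence is not solvable. The same quantity is then negative in every cluster. So each cluster, considered alone, has an exact dual at its centre, and trivially at its vertices. By linear programming duality, for each $b\in S$ there is a multiplier $\lambda$, supported on the last seven coordinates, with
$$\varphi(u)-\varphi(b)-\lambda(u-b)\le|u-b|^2\tag{7}$$
for all $u$ in the cluster of $b$.

This linear system for $\lambda$ does not involve $L$, and it has a solution of polynomial encoding length. Hence one can compute a number $L_0$ of polynomial encoding length, independent of $L$, that bounds the left side of (7) for all $b,u\in S$. Choose $L$ with $L^2\ge L_0$. Points in different clusters are at distance at least $L$, so (7) holds for every $u\in S$. Therefore $z^{LD+}_1(b)=\varphi(b)$ for every $b\in S$. ■
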